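\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{Adaptive Estimation of Multivariate Piecewise Polynomials:\\ The Exact Price of an Unknown Decision Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Goswami proved an oracle inequality for optimal regression trees on a lattice with $N=n^d$ points, in which every leaf costs $C\sigma^2\log N$. We replace this cost by one that depends on the geometry of the tree. In every dimension and for every polynomial degree, we construct a polynomial time estimator that competes with each decision tree $T$ at the cost $(2+\eps)\sigma^2H(T)$, plus a constant and at most an iterated logarithm per leaf. The explicit quantity $H(T)$ measures how thin the leaves are. We show that $2\sigma^2H(T)$ is the leading term of the local minimax risk at every tree. Two consequences follow. If the cuts are not lopsided, the estimator is within a constant factor of the oracle that knows the partition, with no logarithmic loss, even though the cuts need not be dyadic. Over all trees with $k$ leaves, $3\le k=o(N)$, the minimax risk is $(2+o(1))\sigma^2\lfloor (k-1)/2\rfloor\log\min(n,N/k)$, and the estimator attains it. The noise is Gaussian with known variance.
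\end{abstract}

\section{Introduction}

A regression tree cuts the domain recursively into rectangles and fits a simple model on each. Donoho \cite{Don} showed that on a lattice the best dyadic tree can be found by dynamic programming and satisfies an oracle inequality. Chatterjee and Goswami \cite{CG} extended this to arbitrary cuts, dimensions and polynomial degrees. By their main result \cite[Theorem 2.1]{CG}, the Optimal Regression Tree (ORT), which is computable in polynomial time, satisfies
\begin{equation}\label{eq:old}
\E\|\hat\theta-\theta^*\|^2\le\min_T\Big\{(1+\eps)\dist^2(\theta^*,S(T))+\frac C\eps\,\sigma^2|T|\log N\Big\}.
\end{equation}
Here $|T|$ is the number of leaves of $T$, and $S(T)$ is the space of piecewise polynomials on these leaves. An oracle that knows $T$ has variance of order $\sigma^2|T|$. The question behind \eqref{eq:old} is how closely an efficient estimator can approach this oracle.

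Earlier work gives partial answers. In the worst case over trees with $k$ leaves the rate is $k\log(eN/k)$, except for very small $k$. This follows from the lower bound in \cite{CG} and general model selection \cite{BM}. In one dimension the rates for all $k$, including $\log\log n$ for $k=2$, are in \cite{GHZ,SHH}. These results do not identify constants. It is also known that no logarithm is needed for \emph{dyadic} trees, because there are only $C^k$ of them \cite{BB,Aka}. That argument fails for general cuts, since a single cut may take logarithmically many dyadic pieces to represent. Penalties that depend on interval lengths give sharp results for univariate testing and change point detection \cite{DS,VFLR}. Later work on optimal trees treats partition recovery \cite{MYR}, cross validation \cite{CC}, online prediction \cite{CG2} and random design \cite{XGT}. We know of no result that determines the cost of a general tree, or the minimax constant, even for $d=1$.

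This paper determines both. Our contributions are as follows.
\begin{itemize}
\item \textbf{An oracle risk bound that depends on the tree.} Theorem \ref{thm:main} replaces $C|T|\log N$ in \eqref{eq:old} by essentially $2H(T)$, where $H$ is defined in \eqref{eq:H}. The running time is that of ORT up to logarithmic factors.
\item \textbf{The oracle rate for ordinary trees.} If each cut leaves a fixed fraction of its rectangle on either side, the risk is $O(\sigma^2|T|)$ (Corollary \ref{cor:free}). No condition on the size of the signal or of its jumps is needed.
\item \textbf{Optimality at every tree.} The term $2\sigma^2H(T)$ is unavoidable, up to $O(\sigma^2|T|)$ and an arbitrarily small relative error. This remains so if one is told the shape of the tree and the approximate dimensions of all its rectangles (Theorem \ref{thm:local}).
\item \textbf{The exact minimax risk.} Theorem \ref{thm:minimax} gives the asymptotic minimax risk, with its constant, for all $2\le k=o(N)$.
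\end{itemize}

Several of our tools are borrowed. Lemma \ref{lem:mix} rests on the identity between relative entropy and integrated estimation error \cite{GLX,Ver}, and is a Gaussian form of the progressive mixture rule \cite{Cat}. Tree priors and their recursive evaluation appear in \cite{WST,CGM,WM}, the splitting of Gaussian observations in \cite{Nem}, and priors learned from part of the data in \cite{APS}. Our lower bound follows the planting arguments of \cite{NZ,MNSZ}, and its constant is the one familiar from sparse normal means \cite{DJHS}. The new ingredients are the quantity $H$, a short description of an arbitrary tree relative to a rough pilot estimate (Proposition \ref{prop:round}), and the counting arguments of Section \ref{sec:lower}.

\subsection{Problem Setting and Definitions}

Let $L_{d,n}=\{1,\dots,n\}^d$ with $n\ge2$, and let $N=n^d$. We observe $y=\theta^*+\sigma Z$, where $\theta^*\in\R^{L_{d,n}}$ is arbitrary, $Z$ has independent standard Gaussian entries, and $\sigma>0$ is known. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_A$ for its restriction to a set $A$. Dividing our bounds by $N$ gives mean squared errors. The dimension $d\ge1$ and the degree $r\ge0$ are fixed, and $C$ denotes constants that depend only on them.

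Write $(u,u']=\{u+1,\dots,u'\}$. A \emph{cut} $(j,t)$ of a rectangle $Q=\prod_j(u_j,u_j']$ consists of a direction $j$ and an integer threshold $u_j<t<u_j'$. It produces $Q^-=Q\cap\{x_j\le t\}$ and $Q^+=Q\setminus Q^-$. A \emph{tree} $T$ is obtained by cutting $L_{d,n}$ recursively, so its leaves form a hierarchical partition in the sense of \cite{CG}. The space $S(T)$ consists of the arrays that are polynomials of degree at most $r$ on each leaf, and $P_T$ is the orthogonal projection onto it.

Let $v$ be an internal node, with rectangle $Q_v$ and cut $(j_v,t_v)$. Measuring all widths in direction $j_v$, we define:
\begin{itemize}
\item $\ell_v$, the width of $Q_v$, and $p_v$, the fraction of this width taken by $Q_v^-$;
\item $a_v=\ell_v\min(p_v,1-p_v)$, the width of the narrower child;
\item $b_v$, the smallest width of a leaf inside $Q_v$ that has a face on the cut.
\end{itemize}
Thus $1\le b_v\le a_v$. Our two measures of complexity are
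\begin{equation}\label{eq:H}
H(T)=\sum_v\log\frac{a_v}{b_v},\qquad J(T)=\sum_v\log\Big(1+\log\min\Big(a_v,\frac{\ell_v}{a_v}\Big)\Big).
\end{equation}
Informally, the cut at $v$ can move over a range of length $a_v$ and has to be located to within $b_v$. The term $J(T)\le|T|\log(1+\log n)$ pays for not knowing the orders of magnitude of the $a_v$. For example, three intervals of comparable length have $H+J=O(1)$, while isolating one point near the middle of $\{1,\dots,n\}$ gives $H=\log n+O(1)$.

Call two nodes \emph{parallel} if their cuts have the same direction. We will often use that
\begin{equation}\label{eq:sep}
|t_v-t_w|\ge\max(b_v,a_w)\ge\max(b_v,b_w)\quad\text{if $w$ is a parallel descendant of $v$.}
\end{equation}
The bound by $a_w$ holds because $Q_w$ lies on one side of $t_v$. For the bound by $b_v$, follow a line in direction $j_v$ from the cut at $v$ into $Q_w$. The first leaf on this line ends at $t_w$ or earlier.

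\subsection{Description of the Estimator}\label{sec:est}

The estimator repeatedly improves a pilot estimate. At each step the pilot defines a prior on piecewise polynomials, and a posterior mean becomes the next pilot. There is one parameter $\eps\in(0,1/10]$. We put $\delta=c_0\eps^3$, where the small constant $c_0=c_0(d,r)$ is fixed in Section \ref{sec:upper}.

\subsubsection{Candidate cuts}

Fix a pilot array $g$, a noise level $\tau>0$, a rectangle $Q$, and a direction $j$ in which $Q$ has width $\ell\ge2$. For an integer $\beta\ge0$, divide $\mathbb Z$ into consecutive \emph{windows} of $\lceil\delta2^\beta\rceil$ integers, one of which starts at $0$. In each window $W=\{s,\dots,s'\}$ that contains a threshold of $Q$ we select some \emph{candidates}, with distinct integer \emph{ranks}.

If $s=s'$, the only candidate is $s$ and its rank is $0$. Otherwise $2^\beta>1/\delta$, and we put
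\[
I^-=(s-2^{\beta-2},s],\qquad I^0=(s,s'],\qquad I^+=(s',s'+2^{\beta-2}].
\]
If these intervals do not all lie in the $j$th side of $Q$, there are no candidates. If they do, then on each line of $Q$ in direction $j$ we fit a univariate polynomial of degree at most $r$ to $g$ by least squares, once on $I^-$ and once on $I^+$. Extending these fits along the lines gives arrays $g^-$ and $g^+$. On the slab $Q^0=Q\cap\{x_j\in I^0\}$ define
\[
G_t=g^-1\{x_j\le t\}+g^+1\{x_j>t\},\qquad t\in W.
\]
Let $\hat t$ be the smallest minimizer of $\|G_t-g\|_{Q^0}$, and put $\phi(t)=\operatorname{sign}(t-\hat t)\|G_t-G_{\hat t}\|_{Q^0}^2$. The increments $G_{t+1}-G_t$ have disjoint supports, so $\phi$ is nondecreasing and
\begin{equation}\label{eq:phi}
\|G_t-G_{t'}\|_{Q^0}^2=|\phi(t)-\phi(t')|.
\end{equation}
The rank of $t$ is $\lfloor\phi(t)/(\delta\tau^2)\rfloor$. For each rank that occurs, the smallest $t$ of that rank is a candidate.

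\subsubsection{The prior}

Let $\lambda=\lfloor\log_2\ell\rfloor$. For integers $0\le\alpha\le\lambda$ and $0\le\beta\le\alpha+1$, let $\mathcal W_{\alpha,\beta}$ be the set of windows, for this $\beta$, that contain a threshold at distance less than $2^{\alpha+1}$ from an end of the $j$th side of $Q$. Then
\begin{equation}\label{eq:W}
1\le|\mathcal W_{\alpha,\beta}|\le C2^{\alpha-\beta}/\delta.
\end{equation}
Let $\nu(m)=\frac\eps2(1+m)^{-1-\eps}$, so that $\sum_{m\ge0}\nu(m)\le1$. For every $j,\alpha,\beta$ and $W\in\mathcal W_{\alpha,\beta}$, give the candidate of rank $i$ in $W$ the weight
\begin{equation}\label{eq:weight}
\frac1{2d}\cdot\frac{\nu(\min(\alpha,\lambda-\alpha))}2\cdot\nu(\alpha+1-\beta)\cdot\frac1{|\mathcal W_{\alpha,\beta}|}\cdot\frac{\delta^2}3e^{-\delta^2|i|}.
\end{equation}
Let $\pi_Q(j,t)$ be the total weight received by the cut $(j,t)$. These numbers sum to at most $1/2$. Grow a random tree from the root by cutting each rectangle $Q$ at $(j,t)$ with probability $\pi_Q(j,t)$, and making it a leaf with the remaining probability $\pi_Q(\mathrm{stop})\ge1/2$. If $\pi(T)$ denotes the probability of $T$, our prior is
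\[
\Pi_{g,\tau}=\sum_T\pi(T)\,N\big(P_Tg,\ \delta^{-1}\tau^2P_T\big).
\]

\subsubsection{The iteration}

Given a prior $\Pi$ and an observation $y'$ with noise level $\tau$, the \emph{randomized posterior mean} is defined as follows. Draw $U$ uniformly from $(0,1)$ and add independent Gaussian noise to $y'$ to raise its variance to $\tau^2/U$. Return the posterior mean under $\Pi$ for this noisier observation.

Let $M=\lceil\log_2N\rceil$, $\omega_i=(1-\eps)\eps^i$ for $0\le i<M$, and $\omega_M=\eps^M$. These weights sum to one. With independent standard Gaussian arrays $Z_0,\dots,Z_M$, put
\[
y_i=y+\sigma\Big(\frac{Z_i}{\sqrt{\omega_i}}-\sum_{l=0}^M\sqrt{\omega_l}\,Z_l\Big),\qquad\tau_i^2=\frac{\sigma^2}{\omega_i}.
\]
Computing covariances shows that the $y_i$ are independent, with laws $N(\theta^*,\tau_i^2\mathrm{Id})$. Start from $g_M=y_M$. For $i=M-1,\dots,0$, let $g_i$ be the randomized posterior mean of $y_i$ under $\Pi_{g_{i+1},\tau_i}$. Our estimator is $\hat\theta_\eps=g_0$.

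\subsection{The estimator is efficiently computable}

We count arithmetic operations on real numbers, evaluations of elementary functions and draws of random variables as single operations.

\begin{lemma}\label{lem:comp}
For every $\eps$, the estimator $\hat\theta_\eps$ can be computed with $CN^2n(\log N)^3$ operations.
\end{lemma}

The corresponding bound for ORT in \cite{CG} is $CN^2n$.

Section \ref{sec:oracle} states the oracle risk bound. Section \ref{sec:pp} gives its consequences and the matching lower bounds, and Section \ref{sec:disc} discusses their scope. The proofs are in Section \ref{sec:proofs}, with two auxiliary lemmas in Section \ref{sec:aux}.

\section{Oracle Risk Bound}\label{sec:oracle}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/10]$ and every $\theta^*\in\R^{L_{d,n}}$,
\[
\E\|\hat\theta_\eps-\theta^*\|^2\le\min_T\Big\{(1+4\eps)\Big[\dist^2(\theta^*,S(T))+2\sigma^2\big(H(T)+J(T)\big)\Big]+C\sigma^2|T|\log\frac1\eps\Big\}.
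\]
The minimum is over all trees, and the expectation includes the randomization of the estimator.
\end{theorem}

We make three comments.
\begin{itemize}
\item Since $H+J\le2|T|\log n$, the theorem implies \eqref{eq:old}, and hence also the bound of \cite{CG} for Dyadic CART. Neither $d$ nor $r$ enters the coefficient of $H+J$.
\item A leading constant close to one costs $\log(1/\eps)$ per leaf, against $\eps^{-1}\log N$ in \eqref{eq:old}. In particular, $\eps=1/(10N)$ gives the bound $\min_T\{\dist^2(\theta^*,S(T))+C\sigma^2|T|\log N\}$, with leading constant one. Indeed, the tree with $N$ leaves bounds the risk by $C\sigma^2N\log N$. Only trees with $\dist^2$ below this level matter, and for them $4\eps\dist^2\le C\sigma^2\log N$.
\item Across a large jump a cut must be placed exactly, and describing its position takes about $\log n$ nats. The theorem does not charge for this. The pilot locates large jumps well, while small jumps need not be located well. The ranks in Section \ref{sec:est} handle both cases at once.
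\end{itemize}

\section{Results for Multivariate Piecewise Polynomials}\label{sec:pp}

To apply Theorem \ref{thm:main} we need bounds on $H+J$.

\begin{proposition}\label{prop:H}
Let $T$ have at most $k$ leaves, where $k\le N$, and put $\Lambda=\min(n,N/k)$. Then
\begin{align}
H(T)+J(T)&\le2\sum_v\log\frac1{p_v(1-p_v)},\label{eq:bal}\\
H(T)+J(T)&\le\Big\lfloor\frac{k-1}2\Big\rfloor\log\Lambda+k\log(1+\log\Lambda)+3k.\label{eq:worst}
\end{align}
\end{proposition}

\subsection{Risk bounds without logarithms}

Theorem \ref{thm:main} and \eqref{eq:bal} give the following at once.

\begin{corollary}\label{cor:free}
Let $\rho\in(0,1/2]$. If $\theta^*\in S(T)$ and $\rho\le p_v\le1-\rho$ for all $v$, then
\[
\E\|\hat\theta_{1/10}-\theta^*\|^2\le C\sigma^2|T|\log(1/\rho).
\]
\end{corollary}

Least squares with $T$ known has risk at least $\sigma^2|T|$. So for fixed $\rho$, not knowing the tree costs only a constant factor. The same is true on average for trees grown by $k-1$ cuts with uniformly random thresholds. For these, each summand in \eqref{eq:bal} has conditional mean $\frac2{\ell_v-1}\sum_{t=1}^{\ell_v-1}\log(\ell_v/t)\le4$.

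\subsection{Local minimax optimality}

Let $\mathcal N(T)$ be the set of trees obtained from $T$ by changing thresholds so that each side length of each rectangle, leaf or internal, is multiplied by a factor in $[1/2,3/2]$. The underlying binary tree and the directions stay the same. On $\mathcal N(T)$ the quantities $H$ and $J$ vary by at most $C|T|$. Define the local minimax risk
\[
\mathcal R(T)=\inf_{\tilde\theta}\ \sup_{T'\in\mathcal N(T)}\ \sup_{\theta^*\in S(T')}\E\|\tilde\theta-\theta^*\|^2.
\]

\begin{theorem}[Local minimax risk]\label{thm:local}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma,d,r$, such that for every $n$ and every tree $T$,
\[
\max\big\{|T|,\ (2-\gamma)H(T)-C_\gamma|T|\big\}\ \le\ \frac{\mathcal R(T)}{\sigma^2}\ \le\ (2+\gamma)H(T)+C_\gamma|T|.
\]
\end{theorem}

Hence $\mathcal R(T)\asymp\sigma^2(|T|+H(T))$ for all trees, and $\mathcal R(T)\sim2\sigma^2H(T)$ whenever $H(T)/|T|\to\infty$. The estimator $\hat\theta_\eps$, which knows nothing about $T$, pays only the additional term $J(T)$. The case $k=2$ of the next theorem shows that this term cannot be dropped and that its coefficient cannot be lowered.

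\subsection{The exact minimax risk}

Let $\Theta_k$ be the union of the spaces $S(T)$ with $|T|\le k$, and let $\mathcal R_k=\inf_{\tilde\theta}\sup_{\theta^*\in\Theta_k}\E\|\tilde\theta-\theta^*\|^2$.

\begin{theorem}[Exact minimax risk]\label{thm:minimax}
Let $n\to\infty$, with $k$ allowed to depend on $n$. Then
\[
\mathcal R_k=(2+o(1))\,\sigma^2\times
\begin{cases}
\log\log n,&k=2,\\[2pt]
\big\lfloor\frac{k-1}2\big\rfloor\log\min(n,N/k),&3\le k=o(N).
\end{cases}
\]
The estimator $\hat\theta_\eps$ attains this risk for a suitable $\eps$. The single choice $\eps=\min(1/10,1/\log\log N)$ attains it simultaneously for all $2\le k\le N/\log N$.
\end{theorem}

The answer does not depend on the degree. For $k\to\infty$ it is $\sigma^2k\log n$ up to $k=n^{d-1}$, and $\sigma^2k\log(N/k)$ beyond that point. This change of regime cannot be seen from the rate alone.

\section{Discussion}\label{sec:disc}

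\subsection{Assumptions on the noise}
Splitting $y$ into independent copies requires Gaussian noise of known variance. The bound \eqref{eq:old} needs only sub-Gaussian noise and an upper bound on $\sigma$, and we do not prove Theorem \ref{thm:main} under those weaker assumptions. By Jensen's inequality, averaging independent runs of the estimator on the same data preserves all our bounds.

\subsection{Nonhierarchical partitions}
Our results concern decision trees, which are the two computable cases of \cite[Theorem 2.1]{CG}. For $d=1$ every partition is a tree. For $d\ge2$, other rectangular partitions can be treated by refining them into trees, as in \cite{CG}. This does not preserve constants, and we leave their exact minimax constant open.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:comp}}

It suffices to carry out one step of the iteration in $CN^2n(\log N)^2$ operations.

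The fits $g^\pm$ are computed line by line, so they depend on $(j,\beta,W)$ but not on $Q$. For each of the $O(n\log n)$ such triples we form cumulative sums of $(g^+-g^-)^2$ and $(g^\pm-g)^2$ in $O(N)$ operations. All ranks and weights belonging to one $(Q,j,\alpha,\beta)$ then take $O(n)$ operations. There are at most $N^2$ rectangles, so all the $\pi_Q$ are found within the stated bound.

Let $m_Q$ be the marginal density of the observations in $Q$, given that $Q$ is a leaf. This Gaussian density and the corresponding posterior mean polynomial take $O(1)$ operations, using cumulative sums of monomials, of their products with the data and with $g$, and of the squared data. In order of increasing size of $Q$, compute
\[
F(Q)=\pi_Q(\mathrm{stop})\,m_Q+\sum_{j,t}\pi_Q(j,t)F(Q^-)F(Q^+).
\]
Under the posterior the tree is again grown from the root, with probabilities equal to these summands divided by $F(Q)$. One downward pass therefore gives the posterior probability that each $Q$ is a leaf. Both passes cost $O(N^2n)$. Finally we add up the weighted leaf polynomials coefficient by coefficient, by placing signed values at the corners of each rectangle and taking cumulative sums. \qed

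\subsection{Proof of Theorem \ref{thm:main}}\label{sec:upper}

The main step is to move the cuts of an arbitrary tree onto candidates. The constants in the next proposition do not depend on $c_0$, provided that $c_0$ is small enough.

\begin{proposition}\label{prop:round}
Let $T$ have $k$ leaves and let $\theta\in S(T)$. For any $g$ and $\tau$, put $D=\|\theta-g\|^2+k\tau^2$. There are a tree $T'$ with $k$ leaves and an array $\theta'\in S(T')$ such that
\begin{align}
\|\theta'-\theta\|^2&\le C\delta D,\label{eq:ra}\\
\log\frac1{\pi(T')}&\le(1+\eps)\big(H(T)+J(T)\big)+Ck\log\frac1\delta+\frac{C\delta D}{\tau^2}.\label{eq:rb}
\end{align}
\end{proposition}

\begin{proof}
Attach to each leaf a polynomial on $\R^d$ that represents $\theta$ there. We keep these polynomials and change only the thresholds, each by at most $\delta b_v$. By \eqref{eq:sep}, such changes preserve the strict order of $0$, $n$ and the parallel thresholds along any path from the root. So we always have a valid tree, and each face of each rectangle comes from the same ancestor, or from the boundary, as before. The symbols $t_v,\ell_v,a_v,b_v$ refer throughout to $T$.

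\emph{Step 1: choice of the new thresholds.} We treat parents before children. When we reach $v$, its rectangle has its final form $Q_v'$, and $v$ and its descendants still have their original thresholds. Let $j=j_v$ and let $\theta^v$ be the current array.

Suppose an end of the $j$th side of $Q_v$ was at distance $z$ from $t_v$. By \eqref{eq:sep} it has moved by at most $\delta z$. Hence the width $\ell'$ of $Q_v'$, and the distance $a'$ from $t_v$ to its nearer end, are within a factor $2$ of $\ell_v$ and $a_v$. Put
\[
\alpha=\lfloor\log_2a'\rfloor,\qquad\beta=\lfloor\log_2b_v\rfloor\le\alpha+1.
\]
The window $W$ containing $t_v$ belongs to $\mathcal W_{\alpha,\beta}$, and its diameter is less than $\delta b_v$. If $|W|>1$, then $I^-$, $I^0$ and $I^+$ lie in the real interval
\[
B_v=(t_v-b_v/2,\ t_v+b_v/2].
\]
Since $a'\ge b_v/2$, they lie in the $j$th side of $Q_v'$. So in all cases $t_v$ has a rank $i_v$, and we move it to the candidate $t_v'$ of that rank. Let $\Delta_v$ be the resulting change in the array. It is supported on $A_v=Q_v'\cap\{x_j\in B_v\}$.

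\emph{Step 2: the effect of one move.} Put $e_v=\|\theta^v-g\|_{A_v}^2$. We claim that
\begin{equation}\label{eq:one}
\delta^2|i_v|\le1+C\delta e_v/\tau^2,\qquad\|\Delta_v\|^2\le C\delta(\tau^2+e_v).
\end{equation}
This is trivial if $|W|=1$, so assume $|W|>1$. Let $f^-$ and $f^+$ be the arrays on $A_v$ obtained by sending every point down the left and the right subtree of $v$, respectively. By \eqref{eq:sep}, no parallel descendant separates two points of $B_v$. So $f^\pm$ are polynomials of degree at most $r$ on each line in direction $j$. On $A_v$ we have $\theta^v=f^-1\{x_j\le t_v\}+f^+1\{x_j>t_v\}$.

On each line, $g^\pm-f^\pm$ is the least squares polynomial fit to $g-\theta^v$ over $I^\pm$. Also $|I^0|\le4\delta|I^\pm|$ and $|I^\pm|>1/(4\delta)\ge r+1$. Lemma \ref{lem:poly} therefore gives
\begin{equation}\label{eq:extra}
\|g^--f^-\|_{Q^0}^2+\|g^+-f^+\|_{Q^0}^2\le C\delta e_v,
\end{equation}
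where $Q^0=Q_v'\cap\{x_j\in I^0\}$. It follows that
\[
\|G_{t_v}-g\|_{Q^0}\le\|G_{t_v}-\theta^v\|_{Q^0}+\|\theta^v-g\|_{Q^0}\le C\sqrt{e_v}.
\]
By the choice of $\hat t$, we get $|\phi(t_v)|\le4\|G_{t_v}-g\|_{Q^0}^2\le Ce_v$. This proves the first part of \eqref{eq:one}.

The array $\Delta_v$ equals $\pm(f^+-f^-)$ between the old and new thresholds, and vanishes elsewhere. The two thresholds have the same rank, so by \eqref{eq:phi} the squared norm of $g^+-g^-$ on that set is at most $\delta\tau^2$. Together with \eqref{eq:extra}, this proves the second part.

\emph{Step 3: summing the errors.} The nodes $v$ with $x\in Q_v'$ lie on one path from the root. By \eqref{eq:sep}, parallel nodes on this path have disjoint intervals $B_v$. So each point $x$ belongs to at most $d$ of the sets $A_v$. By the Cauchy--Schwarz inequality, $|\theta^v(x)-\theta(x)|^2\le d\sum_w\Delta_w(x)^2$ for every $v$, and the same holds for the final array $\theta'$. Consequently
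\[
\sum_ve_v\le2d\|\theta-g\|^2+2d^2\sum_w\|\Delta_w\|^2\le2d\|\theta-g\|^2+C\delta\Big(k\tau^2+\sum_ve_v\Big).
\]
For small $c_0$ this gives $\sum_ve_v\le CD$. Then $\|\theta'-\theta\|^2\le d\sum_w\|\Delta_w\|^2\le C\delta D$, which is \eqref{eq:ra}.

\emph{Step 4: the prior probability.} The number $\pi_{Q_v'}(j_v,t_v')$ is at least the weight \eqref{eq:weight} for the choices made in Step 1. For these choices, with $\lambda=\lfloor\log_2\ell'\rfloor$,
\[
\min(\alpha,\lambda-\alpha)\le\log_2\min(a_v,\ell_v/a_v)+3,\qquad\alpha-\beta\le\log_2(a_v/b_v)+2.
\]
Let $H_v$ and $J_v$ be the summands in \eqref{eq:H}. By \eqref{eq:W} and \eqref{eq:one},
\[
\log\frac1{\pi_{Q_v'}(j_v,t_v')}\le(1+\eps)J_v+2\log(1+H_v)+H_v+C\log\frac1\delta+\frac{C\delta e_v}{\tau^2}.
\]
Moreover $2\log(1+H_v)\le\eps H_v+2\log(2/\eps)$. Summing over $v$ and adding at most $\log2$ for each leaf gives \eqref{eq:rb}.
\end{proof}

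\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $T$ with $k$ leaves, and put $\theta=P_T\theta^*$ and $B=\|\theta-\theta^*\|^2$. We first consider one step with a deterministic pilot $g$ and noise level $\tau$. Write $G=\|g-\theta^*\|^2$, so that $D\le2B+2G+k\tau^2$.

Take $T'$ and $\theta'$ from Proposition \ref{prop:round}, and let $\Gamma=N(P_{T'}\theta^*,\tau^2P_{T'})$. Since $\dim S(T')\le Ck$, keeping only the component $T'$ of the prior gives
\[
\KL(\Gamma\,\|\,\Pi_{g,\tau})\le\log\frac1{\pi(T')}+\frac{\delta G}{2\tau^2}+Ck\log\frac1\delta.
\]
By \eqref{eq:ra},
\[
\int\|\vartheta-\theta^*\|^2\,\Gamma(d\vartheta)\le\|\theta'-\theta^*\|^2+Ck\tau^2\le\Big(1+\frac\eps2\Big)B+\frac{C\delta}\eps D+Ck\tau^2.
\]
By Lemma \ref{lem:mix} and \eqref{eq:rb}, the risk of the randomized posterior mean is at most
\[
\Big(1+\frac\eps2\Big)B+\frac{C_1\delta}\eps(B+G)+2(1+\eps)\tau^2(H+J)+Ck\tau^2\log\frac1\delta,
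\]
where $C_1$ does not depend on $c_0$. We now fix $c_0$ small enough for Proposition \ref{prop:round} and such that $C_1c_0\le1$. The last display is then at most $(1+\eps)B+\tau^2K+\eps^2G$, where
\[
K=2(1+\eps)(H+J)+Ck\log(1/\eps).
\]

The pilot $g_{i+1}$ is independent of $y_i$. So the risks $E_i=\E\|g_i-\theta^*\|^2$ satisfy
\[
E_i\le(1+\eps)B+\tau_i^2K+\eps^2E_{i+1},\qquad E_M=N\sigma^2\eps^{-M}.
\]
Since $\eps^{2i}\tau_i^2=\eps^i\sigma^2/(1-\eps)$ for $i<M$, iterating gives
\[
E_0\le\frac B{1-\eps}+\frac{\sigma^2K}{(1-\eps)^2}+N\eps^M\sigma^2.
\]
Finally $N\eps^M\le1$, and $(1+\eps)/(1-\eps)^2\le1+4\eps$ for $\eps\le1/10$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:H}}

Follow the path from a child of $v$ to a leaf that attains $b_v$. Every rectangle on it has a face on the cut at $v$, and the width in direction $j_v$ falls from at least $a_v$ to $b_v$. At a parallel node $w$ the width is multiplied by $p_w$ if that face is the lower face of $Q_w$, and by $1-p_w$ if it is the upper face. Each face of $Q_w$ comes from at most one $v$. Hence $H\le\sum_w\log\frac1{p_w(1-p_w)}$. The same bound holds for $J$, since its $v$th summand is at most $\log(\ell_v/a_v)$. This proves \eqref{eq:bal}.

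For \eqref{eq:worst}, we first show that at most $N/s$ nodes have $a_v>s$. The rectangles with more than $s$ points form a subtree. Its terminal rectangles are disjoint, so it has at most $N/s$ branching nodes. Every $v$ with $a_v>s$ is such a node. Therefore
\begin{equation}\label{eq:tail}
\sum_v\log_+\frac{a_v}\Lambda=\int_\Lambda^n\#\{v:a_v>s\}\,\frac{ds}s\le k.
\end{equation}
Since $\log(1+\log a_v)\le\log(1+\log\Lambda)+\log_+(a_v/\Lambda)$, we get $J\le k\log(1+\log\Lambda)+k$.

Call $v$ \emph{active}, for a given $s\ge1$, if $b_v\le s<a_v/2$. For an active $v$, the opposite face of a leaf attaining $b_v$ comes from a parallel descendant $w(v)$ with $|t_{w(v)}-t_v|\le s$. By \eqref{eq:sep} we have $a_{w(v)}\le s$, so $w(v)$ is not active.

The map $v\mapsto w(v)$ is injective. Otherwise two active nodes would be parallel ancestors of one node, with thresholds at most $2s$ apart. By \eqref{eq:sep} the lower of them would have $a_v\le2s$, which is impossible. So at most $\lfloor(k-1)/2\rfloor$ nodes are active. Using \eqref{eq:tail} for $s>\Lambda$,
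\[
H\le k\log2+\int_1^n\#\{\text{active nodes}\}\,\frac{ds}s\le k\log2+\Big\lfloor\frac{k-1}2\Big\rfloor\log\Lambda+k.
\]
Adding the bounds on $H$ and $J$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:lower}

Let $k=|T|$ and $H=H(T)$. For the upper bound we modify the prior using $T$. At the position of a node $v$ of $T$, replace the second factor in \eqref{eq:weight} by $\frac15 1\{|\alpha-\lfloor\log_2a_v\rfloor|\le2\}$. If the tree in Proposition \ref{prop:round} belongs to $\mathcal N(T)$, Step 1 selects one of these five values of $\alpha$. The term $J$ then disappears from Step 4, and the rest of Section \ref{sec:upper} is unchanged. Since $H(T')\le H+k\log3$ on $\mathcal N(T)$, a small enough $\eps$ gives the claim.

The bound $\mathcal R(T)\ge k\sigma^2$ holds because $\dim S(T)\ge k$. The main lower bound needs two counting lemmas.

\begin{lemma}\label{lem:count}
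$|\mathcal N(T)|\ge9^{-k}\prod_va_v$.
\end{lemma}

\begin{proof}
Consider integer displacements $\xi=(\xi_v)$ of the thresholds, with the boundary of the lattice held fixed. The \emph{strain} of a side of a rectangle of $T$ is $(\xi_{\rm up}-\xi_{\rm low})/\ell$, where $\ell$ is its length and $\xi_{\rm up},\xi_{\rm low}$ are the displacements of its ends. Strains are linear in $\xi$. If all strains lie in $(-1/2,1/2)$, the displaced thresholds define a member of $\mathcal N(T)$.

Working down from the root, let $\xi_v$ be any of the $a_v$ integers with
\[
0\le\xi_v-\big[(1-p_v)\xi_{\rm low}+p_v\xi_{\rm up}\big]<a_v,
\]
where the ends are those of $Q_v$ in direction $j_v$. This produces $\prod_va_v$ vectors, which need not define valid trees. In direction $j_v$, the strain of $Q_v^-$ exceeds that of $Q_v$ by a number in $[0,1)$, and the strain of $Q_v^+$ falls short of it by a number in $[0,1)$. In the other directions the strains are unchanged.

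So the list of the integers $\lfloor2\cdot\text{strain}\rfloor$, over all sides of all rectangles, takes at most $9^k$ values. Take the largest class of vectors with the same list, and subtract one fixed member from each. The differences are distinct, and all their strains lie in $(-1/2,1/2)$.
\end{proof}

We identify the leaves of the trees in $\mathcal N(T)$ with those of $T$, writing $R'$ for the leaf of $T'$ that corresponds to $R$. For each $v$ choose a leaf $R(v)$ attaining $b_v$, and define
\[
h_R=\sum_{v:\,R(v)=R}\log\frac{a_v}{b_v},\qquad h(\mathcal S)=\sum_{R\in\mathcal S}h_R.
\]

\begin{lemma}\label{lem:spread}
Let $f\ne0$ be an array, let $\kappa\in(0,1)$, and put $u=\kappa^2\|f\|^2/k$. If $T'$ is uniform on $\mathcal N(T)$, then for every set $\mathcal S$ of leaves,
\[
\Prob\big(\|f\|_{R'}^2\ge u\text{ for all }R\in\mathcal S\big)\le\exp\big(Ck/\kappa^2-h(\mathcal S)\big).
\]
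\end{lemma}

\begin{proof}
Record $\lfloor\|f\|_Q^2/u\rfloor$ for each rectangle $Q$ of $T'$. The entries at the leaves have sum at most $k/\kappa^2$. The entry at an internal node exceeds the sum at its children by $0$ or $1$. So there are at most $2^{2k+k/\kappa^2}$ records.

Fix a record. We count the trees in the event that have this record, choosing thresholds from the root downwards. Given $Q_v'$, there are at most $2a_v$ choices for $t_v'$, since a specified child has width in $[a_v/2,3a_v/2]$.

Now suppose that $R(v)\in\mathcal S$. The thresholds consistent with the entry at the left child form an interval $[t_1,t_2]$. The squared norm of $f$ on $Q_v'\cap\{t_1<x_{j_v}\le t_2\}$ is less than $u$, so this slab cannot contain $R(v)'$. That leaf has a face on the cut and has width at most $2b_v$. Hence $t_v'<t_1+2b_v$ or $t_v'>t_2-2b_v$, which leaves at most $4b_v$ choices.

The count for each record is thus at most $4^ke^{-h(\mathcal S)}\prod_va_v$. Lemma \ref{lem:count} finishes the proof.
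\end{proof}

\begin{proof}[Proof of the lower bound]
Take $\sigma=1$. After renaming $\gamma$, it suffices to show that $\mathcal R(T)\ge(2-11\gamma)H$ whenever $H/k$ exceeds a constant depending on $\gamma$.

Draw $T'$ uniformly from $\mathcal N(T)$, and put
\[
\theta=\sum_R\mu_R\psi_R,\qquad\psi_R=\frac{1_{R'}}{\sqrt{|R'|}},\qquad\mu_R=\sqrt{2(1-\gamma)h_R}.
\]
Then $\theta\in S(T')$ and $\|\theta\|^2=V:=2(1-\gamma)H$. Let $\Pi$ be the law of $\theta$, let $y=\theta+Z$, and let $f$ be a conditionally independent draw from the posterior given $y$. The Bayes risk equals
\[
\tfrac12\E\|\theta-f\|^2=V-\E\langle\theta,f\rangle.
\]

Set $\kappa=\gamma^3/4$, $u=\kappa^2V/k$ and $\mathcal S=\{R:\|f\|_{R'}^2\ge u\}$. Let $P$ be the projection onto the span of the $\psi_R$. The leaves outside $\mathcal S$ contribute at most $\sqrt u\sum_R\mu_R\le\kappa V$ to $\langle\theta,f\rangle$. For the leaves in $\mathcal S$ we use either the Cauchy--Schwarz inequality or $\mu c-c^2/2\le\mu^2/2$. This gives
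\begin{align}
\langle\theta,f\rangle&\le\kappa V+\sqrt{2h(\mathcal S)V},\label{eq:ov1}\\
\langle\theta,f\rangle-\tfrac12\|Pf\|^2&\le\kappa V+(1-\gamma)h(\mathcal S).\label{eq:ov2}
\end{align}

We show that the event $\mathcal A=\{h(\mathcal S)\ge\gamma^2H\}$ is unlikely. Let $L(f)=\exp(\langle y,f\rangle-V/2)$ and $\bar L=\int L\,d\Pi$. Since $\bar L$ is the density of $y$ relative to the standard Gaussian law, $\Prob(\bar L\le\gamma)\le\gamma$. By Markov's inequality, $\Prob(\|PZ\|^2>k/\gamma)\le\gamma$. The posterior is $L(f)\Pi(df)/\bar L$, so
\[
\Prob(\mathcal A)\le2\gamma+\gamma^{-1}\E_0\big[1_{\mathcal A}\,1\{\|PZ\|^2\le k/\gamma\}\,L(f)\big].
\]
Here under $\E_0$ the array $f$ has law $\Pi$ and is independent of $(T',Z)$.

Integrating out $Z-PZ$ replaces $L(f)$ by $\exp(\langle\theta,f\rangle-\frac12\|Pf\|^2+\langle PZ,f\rangle)$. Now apply \eqref{eq:ov2}, sum over the at most $2^k$ values of $\mathcal S$, and use Lemma \ref{lem:spread} conditionally on $f$. Since $\gamma h(\mathcal S)\ge\gamma^3H$ on $\mathcal A$, the expectation is at most
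\[
2^k\exp\Big(Ck/\kappa^2+\sqrt{kV/\gamma}+\kappa V-\gamma^3H\Big).
\]
We have $\kappa V\le\gamma^3H/2$, so this is at most $\gamma^2$ once $H/k$ is large enough. Thus $\Prob(\mathcal A)\le3\gamma$. By \eqref{eq:ov1} and $\langle\theta,f\rangle\le V\le2H$,
\[
\E\langle\theta,f\rangle\le3\gamma V+\kappa V+\gamma\sqrt{2HV}\le9\gamma H.
\]
The Bayes risk is therefore at least $(2-11\gamma)H$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

Let $m=\lfloor(k-1)/2\rfloor$ and $\Lambda=\min(n,N/k)$, so that $\Lambda\to\infty$.

\emph{Upper bounds.} For $k\ge3$ we have $k\le4m$, and \eqref{eq:worst} gives $H+J\le(1+o(1))m\log\Lambda$. Theorem \ref{thm:main} gives the stated risk whenever $\eps\to0$ and $\log(1/\eps)=o(\log\Lambda)$. This holds for $\eps=1/\log\Lambda$. It also holds for $\eps=1/\log\log N$, uniformly over $k\le N/\log N$. For $k=2$ we have $H=0$ and $J\le\log(1+\log n)$, and $\eps=1/\log\log N$ again suffices.

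\emph{Lower bound for $k\ge3$.} By Theorem \ref{thm:local}, it is enough to find a tree with at most $k$ leaves and $H\ge(1-o(1))m\log\Lambda$.

Put $p=\min(n^{d-1},\lceil m/\log\Lambda\rceil)$, and cut the lattice into $p$ rectangles using only the directions $2,\dots,d$. Let $m'=\lfloor(k-p)/2\rfloor$. Either $p=1$ or $p\le2m/\log\Lambda$, so $m'=(1-o(1))m$. Share $m'$ pairs of cuts among the $p$ rectangles as evenly as possible. Each rectangle receives $s\le m/n^{d-1}+\log\Lambda+1$ pairs, and so
\[
q:=\Big\lfloor\frac n{s+1}\Big\rfloor\ge\Big\lfloor\frac\Lambda{3+\log\Lambda}\Big\rfloor.
\]
Cut this rectangle in direction $1$, first at $q,2q,\dots,sq$ and then at $q+1,\dots,sq+1$. Each cut of the first kind has $a_v\ge q$ and $b_v=1$. The tree has $p+2m'\le k$ leaves and $H\ge(1-o(1))m'\log\Lambda$.

\emph{Lower bound for $k=2$.} Take $\sigma=1$ and fix $\gamma\in(0,1)$. Put $q=\lceil\log n\rceil$, $K=\lfloor\log n/\log q\rfloor$ and $\mu=\sqrt{2(1-\gamma)\log K}$. For $0\le i<K$, let $\psi_i$ be the normalized indicator of $\{x_1\le q^i\}$. Then $\langle\psi_i,\psi_l\rangle=q^{-|i-l|/2}$. Let $\theta^*=\mu\psi_I$ with $I$ uniform.

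The posterior probability of $i$ is proportional to $\exp(\mu\langle y,\psi_i\rangle)$. We have $\langle y,\psi_I\rangle=\mu+O_P(1)$. Slepian's inequality, comparing with variables of common correlation $q^{-1/2}$, gives
\[
\max_{i\ne I}\langle y,\psi_i\rangle\ge\max_{i\ne I}\langle Z,\psi_i\rangle\ge(1-o_P(1))\sqrt{2\log K}.
\]
So the posterior probability of $I$ tends to zero in probability, and the posterior mean has inner product $o_P(\mu)$ with $\psi_I$. The Bayes risk is therefore at least $(1-o(1))\mu^2$. Since $\log K\sim\log\log n$ and $\gamma$ is arbitrary, the proof is complete. \qed

\section{Auxiliary Results}\label{sec:aux}

The first lemma follows from the identities in \cite{GLX,Ver}. We include a short proof.

\begin{lemma}\label{lem:mix}
Let $\Pi$ be a finite mixture of Gaussian laws on $\R^N$, possibly degenerate. Let $\tilde\theta$ be the randomized posterior mean of $y'\sim N(\theta^*,\tau^2\mathrm{Id})$ under $\Pi$. For every probability measure $\Gamma$ with finite second moment,
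\[
\E\|\tilde\theta-\theta^*\|^2\le\int\|\vartheta-\theta^*\|^2\,\Gamma(d\vartheta)+2\tau^2\KL(\Gamma\,\|\,\Pi).
\]
\end{lemma}

\begin{proof}
By translation and scaling, take $\theta^*=0$ and $\tau=1$. Let $(X_t)$ be a standard Brownian motion in $\R^N$, and put
\[
F(t,x)=\int\exp\big(\langle x,\vartheta\rangle-t\|\vartheta\|^2/2\big)\,\Pi(d\vartheta).
\]
Given $U=t$, the noisier observation has the law of $X_t/t$, and its posterior mean is $\nabla\log F(t,X_t)$. This gradient is a convex combination of the posterior means of the Gaussian components. So it grows at most linearly in $x$, uniformly over $t\in[0,1]$.

Since $\partial_tF+\frac12\Delta F=0$ and $F(0,0)=1$, It\^o's formula gives
\[
\E\|\tilde\theta\|^2=\int_0^1\E\|\nabla\log F(t,X_t)\|^2\,dt=-2\,\E\log F(1,X_1).
\]
By Jensen's inequality,
\[
\log F(1,X_1)\ge\int\big(\langle X_1,\vartheta\rangle-\|\vartheta\|^2/2\big)\,\Gamma(d\vartheta)-\KL(\Gamma\,\|\,\Pi).
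\]
Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $I$ be an interval of at least $r+1$ integers, and let $f$ be a univariate polynomial of degree at most $r$. Then $f(x)^2\le C|I|^{-1}\sum_{z\in I}f(z)^2$ for every $x$ within distance $|I|$ of $I$.
\end{lemma}

\begin{proof}
Rescale $I$ to $\{1/m,\dots,1\}$, where $m=|I|$. The Gram matrix of $1,z,\dots,z^r$ under the uniform measure on this set is positive definite for every $m\ge r+1$. As $m\to\infty$ it converges to the Hilbert matrix, which is also positive definite. Its least eigenvalue is therefore bounded below uniformly in $m$. This bounds the coefficients of $f$, and hence its values on $[-1,2]$.
\end{proof}

\end{document}
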